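\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\swapnumbers
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\OO}{\mathcal O}
\newcommand{\CC}{\mathcal C}
\newcommand{\EE}{\mathcal E}
\newcommand{\RR}{\mathcal R}
\newcommand{\LL}{\mathcal L}
\newcommand{\dd}{\mathrm d}
\newcommand{\tb}{\bar t}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\kl}{kl}

\begin{document}
\title[Two-sample DKW Inequalities Without the Null Hypothesis]{Two-sample Dvoretzky--Kiefer--Wolfowitz Inequalities Without the Null Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wei and Dudley proved that the two-sample Kolmogorov--Smirnov statistic obeys Massart's bound $2\exp(-2M^2)$ when both samples have size $n\geq458$ and come from one distribution. We remove the assumption of a common distribution. There is an absolute $n_0$ such that for $n\geq n_0$, all distribution functions $F,G$ and all $M>0$,
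$$\Pr\Big(\sqrt{n/2}\,\sup_x|(F_n-G_n)(x)-(F-G)(x)|\geq M\Big)\leq2\exp(-2M^2).$$
For large $M$ we also find the best coefficient of $M^4/n$ in the exponent. For arbitrary sample sizes $m,n$ the analogous inequality holds with an absolute constant in place of $2$, and the best constant tends to $2$ as $\min(m,n)\to\infty$. The earlier bound for $F\neq G$ had a factor growing linearly in $M$.
\end{abstract}
\maketitle

\section{Introduction}
Let $F_m$ and $G_n$ be the empirical distribution functions of independent i.i.d.\ samples, of sizes $m\leq n$, from arbitrary distribution functions $F$ and $G$. Put $N_e=mn/(m+n)$ and
$$KS_{m,n}=\sqrt{N_e}\,\sup_x|(F_m-G_n)(x)-(F-G)(x)|,$$
and define $KS^+_{m,n}$ in the same way without the absolute value. Let $C_{m,n}$ be the least $C$ such that
\begin{equation}\label{dkw}
\Pr(KS_{m,n}\geq M)\leq C\exp(-2M^2)\quad\text{for all $M>0$ and all $F,G$.}
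\end{equation}
The one-sample form of (\ref{dkw}) is the DKW inequality \cite{DKW}. Its sharp constant $2$ is due to Massart \cite{Massart}, and Reeve \cite{Reeve} has given a short martingale proof.

Under the null hypothesis $H_0$ that $F=G$ is continuous, the probability in (\ref{dkw}) converges as $m\to\infty$ to
\begin{equation}\label{beta}
\beta(M)=\Pr\big(\sup_t|\mathbb B(t)|\geq M\big)=2\sum_{j\geq1}(-1)^{j-1}e^{-2j^2M^2},
\end{equation}
where $\mathbb B$ is a Brownian bridge. For $m=n$ and under $H_0$, Wei and Dudley \cite{WD} showed that $C=e$ always works, and that $C=2$ works exactly when $n\geq458$. Greene and Wellner \cite{GW} gave one-sided versions. Both papers use the exact null distribution.

A bound under $H_0$ controls the level of a test. Confidence bands for $F-G$ and lower bounds for power need the case $F\neq G$. The closest result we know is that of Underwood and Paillusson \cite[Proposition 2b]{UP}. They bound the deviation of $\sup|F_m-G_n|$ from $\sup|F-G|$, which is at most $KS_{m,n}/\sqrt{N_e}$. For $m=n$ their bound is asymptotic to $\sqrt{8\pi}\,Me^{-2M^2}$ as $M\to\infty$. They note that it is weaker than the Wei--Dudley bound and suggest that it can be improved. Our result is as follows.

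\begin{theorem}\label{main}
For arbitrary $F$ and $G$:
\begin{itemize}
\item[$(a)$] Inequality $(\ref{dkw})$ holds for all $m,n$ with an absolute constant $C$.
\item[$(b)$] $C_{m,n}\to2$ as $\min(m,n)\to\infty$, with no condition on $n/m$.
\item[$(c)$] There is an absolute $n_0$ such that for all $n\geq n_0$ and all $M>0$,
$$\Pr(KS_{n,n}\geq M)\leq2e^{-2M^2}.$$
\item[$(d)$] For $0<\gamma<1/18$ there is an $n_1(\gamma)$ such that for $n\geq n_1(\gamma)$ and $M^2\geq(\ln n)/20$,
$$\Pr(KS^+_{n,n}\geq M)\leq\exp(-2M^2-4\gamma M^4/n).$$
This statement is false for every $\gamma>1/18$.
\end{itemize}
\end{theorem}

\begin{remark}
By (c), for $n\geq n_0$ the band $F_n-G_n\pm\sqrt{\ln(2/\alpha)/n}$ contains $F-G$ with probability at least $1-\alpha$, for every $\alpha$, $F$ and $G$. This does not follow by stochastic comparison with $H_0$, which is not the worst case: under $H_0$ the coefficient corresponding to $1/18$ is $1/6$.
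\end{remark}

\begin{remark}
We have not computed $n_0$ or the constant in (a). By \cite{WD}, necessarily $n_0\geq458$ and $C\geq e$. For $m\neq n$ we obtain the constant $2$ only as a limit.
\end{remark}

Section \ref{equal} proves (c) and (d), apart from one random walk estimate given in Appendix \ref{app}. Section \ref{unequal} proves (a) and (b). No computer calculation is used.

\section{Proof of Theorem \ref{main} for $m=n$}\label{equal}

When $F\neq G$ the reflection formula of Gnedenko and Korolyuk \cite{GK} no longer gives a probability, but it still gives a martingale. Stopping this martingale, in the spirit of \cite{Reeve}, leaves an error of first order in $F-G$. We determine the sign of that error with a second martingale, which runs backward in time. This pairing was suggested by the Dirichlet principle of Gaudilli\`ere and Landim \cite{GL}. Our description of a first passage through crossing intensities is a discrete relative of Durbin's \cite{Durbin}. The cruder bounds use short blocks, as in Pickands \cite{Pickands}, and gain a factor $1/M$ after exponential tilting, as in Talagrand \cite{Tal}.

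\subsection{Two preliminary bounds}
In this subsection $m\leq n$ are arbitrary. We write $\bar x=1-x$, and $c,C$ denote positive constants whose values may change.

Let $A(u)$ and $B(v)$ count the points in $[0,u]$ and $[0,v]$ of independent uniform samples of sizes $m$ and $n$. We may take $mF_m=A\circ F$ and $nG_n=B\circ G$. The points $(F(x),G(x))$ lie on a continuous curve from $(0,0)$ to $(1,1)$ with nondecreasing coordinates $(u,v)$. Parametrize it by $t=au+\bar av$, where $a=n/(m+n)\geq\half$. Put $d=M/\sqrt{N_e}$ and
$$Z_t=\frac{A(u)}m-u-\frac{B(v)}n+v,\qquad P(J)=\Pr(Z_t\geq d\text{ for some }t\in J).$$
We may assume $d\leq2$. Our bounds are continuous in $d$, so a bound for $P[0,1]$ is also one for $\Pr(KS^+_{m,n}\geq M)$. Replacing each uniform variable $U$ by $1-U$ shows that it also applies to the opposite tail.

\begin{lemma}\label{gauss}
For $m\geq2$, $\Pr(KS_{m,n}\geq M)\leq\beta(M)+C(\ln m)/\sqrt m$.
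\end{lemma}
\begin{proof}
By \cite{KMT}, a uniform empirical process of size $m$ can be coupled with a Brownian bridge to within $C(\ln m)/\sqrt m$, outside an event of probability $C/m$. So $\sqrt{N_e}Z_t$ is that close to $X_t=\sqrt a\,\mathbb B_1(u)-\sqrt{\bar a}\,\mathbb B_2(v)$, with independent bridges. If $\xi$ is an independent standard normal variable, then $X_t+\sqrt{a\bar a}\,(u-v)\xi$ has covariance $\min(t,t')-tt'$. Anderson's inequality \cite{And} says that translation cannot increase the centered Gaussian measure of a symmetric convex set. Hence $\Pr(\sup|X_t|\geq x)\leq\beta(x)$. Finally, $\beta$ is Lipschitz.
\end{proof}

If $N(x)$ counts the points in $[0,x]$ among $j$ uniform points, then
\begin{equation}\label{doob}
E\exp\Big(\theta\sup_{x\leq y}|N(x)-jx|\Big)\leq Ce^{Cjy\theta^2}\qquad(0\leq\theta\leq\theta_0),
\end{equation}
with $C=C(\theta_0)$. This follows from Doob's inequality for the martingale $(N(x)-jx)/\bar x$ on $[0,\half]$, and from symmetry on $[\half,1]$.

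\begin{lemma}\label{block}
Fix $L,\varepsilon>0$. Let $M\geq1$, $4\leq\lambda/(N_ed)\leq1002$, and $J=[t,t+L/M^2]\cap[0,1]$. Then $P(J)\leq CEe^{\lambda(Z_t-d)}$. If $\varepsilon\leq u(t)\leq1-\varepsilon$, then $P(J)\leq(C/M)Ee^{\lambda(Z_t-d)}$.
\end{lemma}
\begin{proof}
Let $W=\sup_{r\in J}(Z_r-Z_t)$. Let $\tilde E$ refer to the law with density proportional to $e^{\lambda Z_t}$, under which the observations remain independent. Let $\mathcal G$ record which observations fall in the block, and where. Then
\begin{equation}\label{tilt}
P(J)\leq Ee^{\lambda(Z_t-d)}\,\tilde E(e^{\lambda W}\Pi),\qquad
\Pi=\tilde E\big(e^{-\lambda(Z_t+W-d)}1_{Z_t+W\geq d}\mid\mathcal G\big).
\end{equation}
On the block the tilted densities of the two samples are $(\bar u+ue^{\lambda/m})^{-1}$ and $(\bar v+ve^{-\lambda/n})^{-1}$. Also $\lambda/m\leq C$, and the increments over $J$ satisfy $\lambda^2(\Delta u/m+\Delta v/n)=\lambda^2\Delta t/N_e\leq C$. Thus $\lambda(Z_r-Z_t)$ has bounded tilted mean, and (\ref{doob}) gives $\tilde Ee^{2\lambda W}\leq C$. As $\Pi\leq1$, the first bound follows.

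Given $\mathcal G$, $Z_t$ is a sum of independent variables with ranges at most $1/m$. Let $\sigma^2$ be its conditional variance. The function $e^{-\lambda x}1_{x\geq0}$ has integral $1/\lambda$ and variation $2$, so the Berry--Esseen theorem gives
\begin{equation}\label{BE}
\Pi\leq\frac{1+C\lambda/m}{\lambda\sigma\sqrt{2\pi}}.
\end{equation}
If $\varepsilon\leq u\leq1-\varepsilon$ and $M$ is large, then $\sigma^2\geq c/m$, and so $\lambda\sigma\geq cM$, outside an event of tilted probability $e^{-cm}\leq C/M^2$. The second bound follows by Cauchy--Schwarz.
\end{proof}

Let $\LL_u(\theta)=\ln(\bar u+ue^\theta)-u\theta$, so that $\ln Ee^{\lambda Z_t}=m\LL_u(\lambda/m)+n\LL_v(-\lambda/n)$. With $x=u-\half$, the first four Bernoulli cumulants give
\begin{align*}
\LL_u(\theta)&=\frac{\theta^2}8-\frac{x^2\theta^2}2-\frac{x\theta^3}{12}-\frac{\theta^4}{192}+O(x^2|\theta|^3+|\theta|^5)\\
&=\frac{\theta^2}8-(1+O(\theta))\Big[\frac{\theta^2}2\Big(x+\frac\theta{12}\Big)^2+\frac{\theta^4}{576}\Big].
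\end{align*}
Hence for $\lambda=4N_ed$ and small $d$,
\begin{gather}
\ln Ee^{\lambda(Z_t-d)}\leq-2M^2-(1-Cd)\Big[8M^2Q_t+\frac{\lambda^4}{576}(m^{-3}+n^{-3})\Big],\label{mgf}\\
Q_t=a\Big(u-\frac12+\frac\lambda{12m}\Big)^2+\bar a\Big(v-\frac12-\frac\lambda{12n}\Big)^2.\notag
\end{gather}

\subsection{Reduction to curves near the diagonal}
For the rest of this section $m=n$.

\begin{notation}
Put
$$s=\sqrt2\,M,\quad k=nd=s\sqrt n,\quad\omega=s^2/\sqrt n,\quad\delta=u-v,\quad D=s\delta.$$
Dots denote derivatives in $t$, so $\dot u+\dot v=2$ and $|\dot D|\leq2s$. Let $t_0=10^{-3}$, $I=[t_0,1-t_0]$, and
$$w(t)=\frac{2s}{\sqrt\pi}\exp\Big(-\frac{s^2}{4t\tb}\Big).$$
As $s\to\infty$, $\int_Iw\sim e^{-s^2}$, and the set $|t-\half|>s^{-1/2}$ contributes $o(e^{-s^2})$. Finally, $\kl(x,y)=x\ln(x/y)+\bar x\ln(\bar x/\bar y)$.
\end{notation}

The main work lies in the next proposition. It says that a small departure of the curve from the diagonal improves the bound.

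\begin{proposition}\label{key}
Fix $0<\gamma<1/18$ and $\omega_0$. There is a continuous function $j\geq0$ on $\mathbb R$, vanishing only at $0$, such that the following holds for each $K$ once $n$ is large enough. If $s^2>(\ln n)/11$, $\omega\leq\omega_0$, the curve is a polygon with at most $2n^3$ sides, and $|D|\leq K$ on $I$, then
$$P(I)\leq e^{-s^2-\gamma\omega^2}-\int_Ij(D(t))\,w(t)\,\dd t.$$
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}(d), given Proposition \ref{key}]
Fix $\gamma<\gamma'<1/18$. We must show $P[0,1]\leq e^{-s^2-\gamma\omega^2}$ for $s^2\geq(\ln n)/10$.

For $i/l\leq t\leq(i+1)/l$, the value of $nZ_t$ exceeds the corresponding expression at the point $(u((i+1)/l),v(i/l))$ by at most $2n/l$. Take $l=n^3$. We may then replace the curve by the polygon through these points and lower $k$ by $2n^{-2}$. This changes $s^2+\gamma\omega^2$ by $O(n^{-2})=o(\omega^2)$, which is harmless because $\gamma<1/18$ is arbitrary.

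Next take $l=n$. At each of the $n$ points the expression is a centered sum of $2n$ independent Bernoulli variables. Such a sum, with average success probability $y$, is at least $2nx$ with probability at most $e^{-2n\kl(y+x,y)}$ \cite[Theorem 1]{Hoeff}. Also $\kl(y+x,y)\geq2x^2+4x^4/9$ \cite{FHT}. Thus $P[0,1]\leq Cne^{-s^2-\omega^2/18}$. Since $\omega^2=nd^4$, this settles the case $d\geq d_0$, for any fixed $d_0>0$.

For $d<d_0$ we use (\ref{mgf}). Its last term in brackets is $\omega^2/18$, and
$$8M^2Q_t=4s^2(t-\half)^2+(D(t)+\omega/3)^2.$$
This is at least $\half(D(\half)+\omega/3)^2$, and at least $cs^2$ if $u\notin[\frac14,\frac34]$. For small $d_0$, summing Lemma \ref{block} over blocks with $L=1$ therefore gives
$$P[0,1]\leq C\exp\big(-s^2-\gamma'\omega^2-c(D(\half)+\omega/3)^2\big).$$
So we may assume $\omega\leq\omega_0$ and $|D(\half)|\leq K_0$, for constants depending only on $\gamma$.

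We claim that for every $t_+\in[\half,1-t_0]$,
\begin{equation}\label{tail}
P[t_+,1]\leq C_1\exp\big(-s^2/(4t_+\tb_+)\big),\qquad C_1=C_1(\omega_0).
\end{equation}
Indeed $\LL_u(\theta)+\LL_v(-\theta)=\theta^2(t\tb-\delta^2/4)+O(|\delta|\theta^3+\theta^4)$. With $\theta=d/(2t_+\tb_+)$ and $\lambda=n\theta$, we get for $t\geq t_+$
$$\ln Ee^{\lambda(Z_t-d)}\leq-\frac{s^2}{4t_+\tb_+}-4s^2(t-t_+)^2-\frac{D^2}2+C.$$
The two middle terms add up to at most $-cs^2$ if $u\notin[t_0/2,1-t_0/2]$. Summing Lemma \ref{block} proves (\ref{tail}). The mirror image of (\ref{tail}) holds on $[0,\half]$.

Let $K>K_0+3$, and let $[t_-,t_+]\ni\half$ be the largest subinterval of $I$ on which $|D|\leq K$. Modify the curve by keeping $\delta$ constant on each of the remaining parts of $I$, and join its ends to the corners by segments. Proposition \ref{key} gives
\begin{equation}\label{mid}
P[t_-,t_+]\leq e^{-s^2-\gamma'\omega^2}-\int_{t_-}^{t_+}j(D)w\,\dd t.
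\end{equation}
If $t_+=1-t_0$, the bound (\ref{tail}) is $o(\omega^2e^{-s^2})$. Otherwise $|D(t_+)|=K$, and $[\half,t_+]$ contains an interval of length $1/(2s)$ on which $1\leq|D|\leq K_0+3$. On that interval
$$\frac{s^2}{4t_+\tb_+}-\frac{s^2}{4t\tb}\geq4s^2(t_+-t)^2\geq(K-K_0-3)^2.$$
Neither $j$ nor $C_1$ depends on $K$. So for a large fixed $K$, the part of the integral in (\ref{mid}) over $[\half,t_+]$ exceeds the right side of (\ref{tail}). The left end is treated in the same way, and the inequality in (d) follows.

For sharpness, fix a small $d$ and let $F(x)=1-G(x)=y:=\half-d/6$ at some $x$. Then $nF_n(x)+n-nG_n(x)$ is binomial $(2n,y)$. By Stirling's formula,
$$\liminf_{n\to\infty} n^{-1}\ln\Pr\big(KS^+_{n,n}\geq d\sqrt{n/2}\big)\geq-2\kl(y+d/2,y)=-d^2-d^4/18+O(d^5).$$
This excludes every $\gamma>1/18$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(c)]
For $M^2\geq(\ln n)/20$, apply (d) to both tails. Otherwise we may assume $2e^{-2M^2}\leq1$. Then (\ref{beta}) gives $\beta(M)\leq2e^{-2M^2}-e^{-8M^2}\leq2e^{-2M^2}-n^{-2/5}$, and Lemma \ref{gauss} finishes the proof.
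\end{proof}

\subsection{Two martingales}
We now assume the hypotheses of Proposition \ref{key}. Constants may depend on $K$ and $\omega_0$, and all $o(\cdot)$ terms are uniform as $n\to\infty$. Lowering $k$ by an arbitrarily small amount, we may assume that $n\delta+k$ is not an integer at any vertex.

The pair $(A,B)=(A(u),B(v))$ is a Markov process in $t$. Its coordinates jump by $1$ at rates $\dot u(n-A)/\bar u$ and $\dot v(n-B)/\bar v$. Define $R$ and $z$ by
$$A=nu+\sqrt n\,z+(k+R)/2,\qquad B=nv+\sqrt n\,z-(k+R)/2.$$
Then $R=nZ_t-k$, so $P(I)$ is the probability that $R\geq0$ somewhere in $I$. The \emph{reflection}
$$(t,u,v,A,B)\mapsto(\tb,\bar v,\bar u,n-B,n-A)$$
gives a process of the same kind along the reflected curve. It preserves $R$, $D$ and $w$, and changes the sign of $z$.

\begin{notation}
Let $\Lambda=|D|+\omega$. Note that
$$\delta=D/s,\qquad d=\omega/s,\qquad n^{-1/2}=d/s$$
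are all $o(\Lambda)$. We write $\OO(x)$ for a quantity bounded in absolute value by $Cxe^{C|z|}$. Let $\CC$ be the class of smooth functions $\Psi(t,D,z)$, for $t\in I$ and $|D|\leq K$, which vanish for $|z|\geq2n^{2/5}$ and satisfy
$$\Psi,\ \partial_t\Psi,\ \partial_z\Psi,\ \partial_z^2\Psi=\OO(|D|),\qquad\partial_D\Psi=\OO(1).$$
A state is \emph{typical} if $|A-nu|,|B-nv|\leq n^{9/10}$. A quantity is \emph{negligible} if it is $O(n^{-2}e^{-s^2})$; it is then $o(\omega^2e^{-s^2})$. For real $x$ and $N$, let
$$b(x;N,u)=\frac{\Gamma(N+1)\,u^x\bar u^{N-x}}{\Gamma(x+1)\Gamma(N-x+1)}.$$
\end{notation}

Define
$$h^-=\frac{\Gamma(A+1)\Gamma(B+1)}{\Gamma(A-k+1)\Gamma(B+k+1)}\Big(\frac vu\Big)^k,$$
and let $h^+$ be the same function of the reflected state. A jump of $A$ multiplies $h^+$ by $1+k/(n-A)$, and a jump of $B$ multiplies it by $1-k/(n-B)$. Between jumps its logarithmic derivative is $k(\dot v/\bar v-\dot u/\bar u)$. Hence, stopped on leaving the typical states, $h^+$ is a martingale on $[0,1-t_0]$, and $h^-$ is a martingale in reversed time on $[t_0,1]$. By Stirling's formula the initial value is
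\begin{equation}\label{p}
p=\frac{\Gamma(n+1)^2}{\Gamma(n-k+1)\Gamma(n+k+1)}=\exp\big(-s^2-\omega^2/6+o(\omega^2)\big).
\end{equation}

We shall sum over the $O(n^3)$ sign changes of $R$. Two kinds of paths contribute negligibly to these sums and to the stopped martingales, and will be ignored.
\begin{itemize}
\item Paths which visit an atypical state have probability at most $4e^{-2n^{4/5}}$ by \cite{Massart}. On the other hand, $e^{C|z|}$ and the stopped $h^\pm$ are at most $\exp(Cn^{3/4})$.
\item Paths with $R\geq0$ within $2s^{-2}$ of an endpoint of $I$ have probability at most $e^{-240s^2}$ by (\ref{tail}). Our summands are $\OO(1)$, and $Ee^{C\sup|z|}$ is bounded by (\ref{doob}), so Cauchy--Schwarz applies.
\end{itemize}
Integrals of $w$ over these end strips, and values of $w$ there, are negligible too.

\begin{lemma}\label{mart}
There are $\eta^\pm\in\CC$ with $\eta^+(t,D,z)=\eta^-(\tb,D,-z)$ and
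\begin{equation}\label{eta}
\eta^-=-\frac{Dz}{t^2}+\frac{D\omega}{12t^3}+o(1)\OO(|D|\Lambda),
\end{equation}
such that, with $H^\pm=\exp\eta^\pm$, at typical states with $|R|\leq4$,
\begin{equation}\label{hH}
h^-=H^-\Big(1+\frac{Rd}{t}\big(1+\OO(d+|\delta|)\big)\Big),
\end{equation}
and likewise for $h^+$ with $\tb$ in place of $t$. At such states $h^\pm-H^\pm$ has the sign of $R$. Moreover, $E[h^-(t_0)e^{C\sup_I|z|};R(t_0)<0]$ is negligible.
\end{lemma}
\begin{proof}
Let $\psi(x)=\ln\Gamma(x+k/2+1)-\ln\Gamma(x-k/2+1)$. Then
$$\ln h^-=\psi(nu+\sqrt nz+R/2)-\psi(nv+\sqrt nz-R/2)-k\ln(u/v).$$
For $y$ bounded away from $0$,
$$n\psi'(ny)=\frac ky+\frac{k^3}{12n^2y^3}+O\Big(\frac kn+\frac{k^5}{n^4}\Big),$$
and this expansion may be differentiated in $y$. At $R=0$ we have $\ln h^-=\int_v^ug(x,z)\,\dd x$, where
$$g(x,z)=n\psi'(nx+\sqrt nz)-\frac kx=-\frac{sz}{x^2}+\frac{s\omega}{12x^3}+o(s\omega)(1+z^2).$$
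Also $g$ and $\partial_xg$ are $O(s(1+|z|))$, while $\partial_zg$ and $\partial_z^2g$ are $O(s)$. Let $\eta^-$ be this integral times a smooth cutoff which is $1$ for $|z|\leq n^{2/5}$ and $0$ for $|z|\geq2n^{2/5}$. Since $u,v=t\pm D/(2s)$, all assertions but the last follow.

At time $t_0$ put $x_1=(A-nu)/\sqrt n-s\bar u$ and $x_2=(B-nv)/\sqrt n+s\bar v$. By Stirling's formula, the probability of a typical state times $h^-$ is
$$p\,b(A-k;n-k,u)\,b(B+k;n+k,v)\leq Cp\exp\Big(-(1-o(1))\frac{x_1^2+x_2^2}{2t_0\tb_0}\Big).$$
By (\ref{doob}), the conditional mean of $e^{C\sup|z|}$ is at most $\exp(C(s+|x_1|+|x_2|))$. If $R<0$ then $x_2-x_1>s(1-2t_0)$. So each of the at most $n^2$ states contributes at most $pe^{-240s^2}$.
\end{proof}

We also need the law of $z$ near $R=0$. For $|z|\leq2n^{2/5}$ and $\Psi\in\CC$, put
\begin{gather*}
\rho(t,z)=b(nu+\sqrt nz+k/2;n,u)\,b(nv+\sqrt nz-k/2;n,v),\\
[\Psi](t)=k\sqrt n\int\Psi(t,D(t),z)\rho(t,z)\,\dd z.
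\end{gather*}

\begin{lemma}\label{llt}
We have $k\sqrt n\rho\leq Cwe^{-cz^2}$ and $\partial_z\ln\rho=O(1+|z|)$, and $k\sqrt n\rho\geq cw$ for $|z|\leq2$. For $\Psi\in\CC$,
$$[\Psi]=(1+o(1))\frac{we^{-\Xi}}{4\sqrt{t\tb}}\big(E_t\Psi+o(|D|\Lambda)\big).$$
Here $E_t$ integrates $z$ against the normal law with variance $t\tb/2$ and mean $\zeta=(1-2t)(2D+\omega)/(8t\tb)$. The function $\Xi$ is a quadratic form in $(D,\omega)$ with coefficients smooth in $t$, and equals $D^2+2D\omega/3+\omega^2/6$ at $t=\half$.
\end{lemma}
\begin{proof}
Let $\ell(x)=\ln(x/\bar x)$. We have $\kl(x+y,x)=\ell'(x)y^2/2+\ell''(x)y^3/6+\ell'''(x)y^4/24+O(|y|^5)$. So Stirling's formula gives
$$\rho(t,0)=\frac{1+o(1)}{2\pi nt\tb}\exp\Big(-\frac{s^2}{4t\tb}-\ell'''(t)\frac{6D^2+4D\omega+\omega^2}{192}\Big).$$
Further, $-C\leq\partial_z^2\ln\rho\leq-c$, and
\begin{align*}
\partial_z\ln\rho&=-\sqrt n\Big[\ell\Big(u+\frac d2+\frac z{\sqrt n}\Big)-\ell(u)+\ell\Big(v-\frac d2+\frac z{\sqrt n}\Big)-\ell(v)\Big]+O(n^{-1/2})\\
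&=-2\ell'(t)z-\ell''(t)(D/2+\omega/4)+o(\Lambda)(1+z^2).
\end{align*}
The main term is $-2(z-\zeta)/(t\tb)$. Integrating, $\rho(t,z)/\rho(t,0)$ differs from $\exp(-(z^2-2z\zeta)/(t\tb))$ by $o(\Lambda)e^{-cz^2}$. The lemma follows with $\Xi=\ell'''(t)(6D^2+4D\omega+\omega^2)/192-\zeta^2/(t\tb)$.
\end{proof}

\subsection{Entrances and exits}
The set $\{t\in I:R\geq0\}$ consists of $r\geq0$ intervals. Call their left ends $\sigma_1<\dots<\sigma_r$ \emph{entrances} and their right ends $\tau_1<\dots<\tau_r$ \emph{exits}. Write $\Psi_i$ and $\Psi_i'$ for the values of $\Psi(t,D,z)$ just before $\sigma_i$ and just before $\tau_i$. All such terms are $0$ when $r=0$.

Let $q(t)=\lceil n\delta+k\rceil$ and $\varphi=q-n\delta-k\in[0,1)$, so that $R\equiv\varphi$ modulo $1$. A \emph{jump} entrance takes $R$ from $\varphi-1$ to $\varphi$, and a jump exit does the reverse. There are also \emph{continuous} entrances and exits, at $R=0$, when $q$ steps down or up respectively.

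Let $V^+(t)$ be the minimum of $1$ and $n$ times the time until $q$ first falls below $q(t+)$. Thus if $V^+<1$ at an exit and no further jump occurs, the next entrance comes $V^+/n$ later. Define $V^-$ in the same way in reversed time. Put
$$S^+=d\int_I\dot v\,\varphi V^+w\,\dd t,\qquad S^-=d\int_I\dot u\,\varphi V^-w\,\dd t,\qquad
\EE=\int_I\Lambda^2w\,\dd t+S^++S^-.$$
Reflection interchanges $S^+$ and $S^-$. These terms measure overshoot of the boundary. All our errors will be $o(\EE)$.

\begin{lemma}\label{exc}
Condition on the path up to and including an exit. Let $\RR$ be the event that another entrance follows. On $\RR$, let $T$ be the waiting time, and let $\Delta$ denote change from just after the exit to just after that entrance. For each fixed $C_0$:
\begin{itemize}
\item[$(a)$] $\Pr(\RR^c)=\OO(V^+d)$, \ $E[\Delta z;\RR]=\OO(V^+d/s)$, and
$$E\big[(T+(\Delta z)^2)e^{C_0|\Delta z|};\RR\big]=\OO(V^+d/s^2).$$
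\item[$(b)$] $E[\Delta\Psi;\RR]=\OO(V^+d/s)$ for $\Psi\in\CC$.
\item[$(c)$] $\Pr(\RR^c)\geq cV^+d$ if $|z|\leq1$.
\end{itemize}
The same holds backward in time from an entrance, with $V^-$.
\end{lemma}
The proof is in Appendix \ref{app}. We next evaluate sums over all crossings.

\begin{lemma}\label{cross}
$(a)$ Jump entrances and jump exits, each counted with weight $e^{C|z|}$, have intensities $O(\dot uw/d)$ and $O(\dot vw/d)$. Jump entrances with $|z|\leq1$ have intensity at least $c\dot uw/d$. The expected sum of $\OO(\Lambda^2V^+)$ over all exits, or of $\OO(\Lambda^2V^-)$ over all entrances, is $O(\EE/d)$.

\noindent$(b)$ For $\Psi\in\CC$,
$$E\sum_i\Big(\frac d{\sigma_i}|R(\sigma_i-)|\,\Psi_i+\frac d{\tau_i}R(\tau_i-)\,\Psi_i'\Big)=\int_I\frac{[\Psi]}t\,\dd t+o(\EE).$$

\noindent$(c)$ If moreover $\Psi,\partial_t\Psi,\partial_z\Psi=\OO(D^2)$ and $\partial_D\Psi=\OO(|D|)$, then
$$E\sum_i(\Psi_i-\Psi_i')=\frac12\int_I[\Psi]\Big(\frac1t-\frac1{\tb}\Big)\dd t+o(\EE).$$
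\end{lemma}
\begin{proof}
Fix the integer $B$, and evaluate $\rho$ and $\Psi$ at $z=(B+k/2-nv)/\sqrt n$. For $|R|\leq1$ this is within $n^{-1/2}$ of the true $z$. By Lemma \ref{llt}, $\sum_B\OO(1)\rho=O(w/k)$.

Put $\theta=d/(2t\tb)$. The first factor of $\rho$ has logarithmic derivative $-\theta+\OO(n^{-1/2})$ in its first argument, and $n\theta+\OO(\sqrt n)$ in its parameter $u$. The second has logarithmic derivative $-n\theta+\OO(\sqrt n)$ in its parameter $v$. At fixed $B$ the first argument of the first factor moves at speed $n\dot\delta$. So the leading terms cancel, and
\begin{equation}\label{rhodot}
\dd\rho/\dd t=\OO(\sqrt n)\rho.
\end{equation}
Also, a state with this $B$ and $|R|\leq1$ has probability $\rho(1-\theta R+\OO(n^{-1/2}))$. Multiplying by the jump rates, we find that the intensities of jump entrances and jump exits from this $B$ are
\begin{equation}\label{rates}
n\dot u\rho\Big(1+\theta\bar\varphi-\frac d{2\tb}+\OO(n^{-1/2})\Big),\qquad
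n\dot v\rho\Big(1-\theta\varphi+\frac d{2\tb}+\OO(n^{-1/2})\Big).
\end{equation}
At a step of $q$, a continuous crossing with this $B$ has probability $\rho$.

This proves (a) for jump crossings. On a time interval of length $1/n$, the function $q$ takes at most three values, and $\Lambda$ and $w$ vary by bounded factors. For upward steps of $q$ to one given value, the intervals $[t,t+V^+(t)/n)$ are disjoint. So the sum of $V^+$ over the upward steps in the time interval is at most $6$. The same holds for $V^-$ and downward steps, and (a) follows.

Since $\dot\varphi=-n\dot\delta$ between steps of $q$, and $\varphi^2-\varphi$ is continuous,
\begin{equation}\label{saw}
n(\dot u\bar\varphi+\dot v\varphi)\,\dd t=n\,\dd t+\half\,\dd(\varphi^2-\varphi).
\end{equation}
By (\ref{rates}), the expectation in (b) is the integral of $(d/t)\sum_B\Psi\rho$ against (\ref{saw}), with error $O(\int d|D|w)$. The term $n\,\dd t$ gives the asserted integral, because the Riemann sum $k\sum_B\Psi\rho$ equals $[\Psi]+O(|D|w/\sqrt n)$. Integrate the other term by parts. By (\ref{rhodot}), $\dd(\Psi\rho)/\dd t=\OO(\sqrt n|D|+s)\rho$, so this term is $O(\int(|D|/\sqrt n+s/n)w)$. As $s/n=\omega^2/s^3$, all these errors are $o(\EE)$.

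For (c), the mean measure of entrances minus exits at fixed $B$ is $\rho$ times
\begin{multline*}
n\dot\delta\,\dd t-\dd q+\theta n(\dot u\bar\varphi+\dot v\varphi)\,\dd t-\frac k{\tb}\,\dd t+\OO(\sqrt n)\,\dd t\\
=\frac k2\Big(\frac1t-\frac1{\tb}\Big)\dd t-\dd\varphi+\frac\theta2\,\dd(\varphi^2-\varphi)+\OO(\sqrt n)\,\dd t.
\end{multline*}
The first term on the right gives the asserted integral. Integrate the next two by parts, using $\dd(\Psi\rho)/\dd t=\OO(\sqrt nD^2+s|D|)\rho$. These terms, the last term, the Riemann sum error, and the shift of $z$ at jump crossings contribute $O(\int(D^2/s+|D|/\sqrt n)w)=o(\EE)$.
\end{proof}

The backward martingale singles out the first entrance. From now on $H=H^-$.

\begin{lemma}\label{first}
For $g\in\CC$,
\begin{equation}\label{ident}
E(gH)_1=\int_I\frac{[gH]}t\,\dd t+E\sum_{i\geq2}g_i(H'_{i-1}-H_i)+o(\EE).
\end{equation}
If $\Psi\in\CC$ and $\Psi=\OO(\Lambda^2)$, then $E\Psi_1=\int_I[\Psi]\,\dd t/t+o(\EE)$. If $\Psi$ is as in Lemma \ref{cross}$(c)$, then also $E\Psi'_r=\int_I[\Psi]\,\dd t/\tb+o(\EE)$.
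\end{lemma}
\begin{proof}
Enumerated from the right, the entrances are stopping times of the reversed process. From each one, run $h^-$ backward until the preceding exit or until $t_0$. The contribution from $t_0$ is negligible by Lemma \ref{mart}. So optional stopping gives
\begin{equation}\label{os}
E\sum_{i\geq1}g_i\,h^-(\sigma_i-)=E\sum_{i\geq2}g_i\,h^-(\tau_{i-1}-)+o(\EE).
\end{equation}
Write $h^-(\sigma_i-)=H_i-Y_i$ and $h^-(\tau_i-)=H_i'+Y_i'$. Then (\ref{os}) becomes
$$E(gH)_1=E\sum_{i\geq2}g_i(H'_{i-1}-H_i)+E\sum_ig_iY_i+E\sum_{i<r}g_{i+1}Y_i'+o(\EE).$$
By (\ref{hH}), $Y_i'=\OO(\varphi d)$ at a jump exit, and $Y_i'=0$ at a continuous exit. By Lemma \ref{exc}(a,b), the conditional mean of $g_{i+1}1_{i<r}$, given the path up to $\tau_i$, is
$$g_i'+\OO(d|D|+V^+d/s).$$
Here we also used that a jump changes $g$ by only $\OO(|D|/\sqrt n)$. By Lemma \ref{cross}(a), replacing the last sum by $\sum_ig_i'Y_i'$ therefore costs $O(\int d|D|w+S^+/s)=o(\EE)$. Now insert (\ref{hH}). Its remainder contributes $O(\int(d+|\delta|)|D|w)=o(\EE)$, and Lemma \ref{cross}(b) gives (\ref{ident}).

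For the second assertion take $g=\Psi/H$. By Lemma \ref{exc}(b) in reversed time, each term of the sum in (\ref{ident}) has conditional mean $\OO(\Lambda^2V^-d/s)$. So the sum has mean $O(\EE/s)$ by Lemma \ref{cross}(a).

Reflection gives the third assertion for the value just after $\tau_r$. That value differs from $\Psi_r'$ only at a jump exit, and then by $\OO(D^2/\sqrt n)$. Even summed over all jump exits, these differences have mean $O(\EE/s)$.
\end{proof}

\subsection{Proof of Proposition \ref{key}}
The statement is invariant under reflection, so we may assume $S^+\leq S^-$.

Put $\alpha=H^+-1$, and stop $h^+$ at $\sigma_1$. At a continuous entrance $h^+(\sigma_1)=1+\alpha_1$. At a jump entrance $h^+(\sigma_1)\geq1+\alpha_1+\OO(|D|/\sqrt n)$, and by (\ref{hH}) we may add $c\varphi d$ on the right if $|z|\leq1$. By Lemma \ref{exc} in reversed time, an entrance is the first with conditional probability $\OO(d)$, and with conditional probability at least $cV^-d$ if $|z|\leq1$. So Lemma \ref{cross}(a) gives
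\begin{equation}\label{forward}
P(I)+E\alpha_1+cS^-\leq p+o(\EE).
\end{equation}

We need a lower bound for $E\alpha_1$. Let
$$\kappa=t^2/\tb^{\,2},\qquad f=H^{-\kappa}-1,\qquad\Phi(t,x)=\int_1^x(1-y^{-\kappa})\,\dd y,$$
and write $\Phi$ also for $\Phi(t,H)$. Then $\alpha,f,\Phi\in\CC$. Since $\Phi(t,e^\eta)$ vanishes to second order at $\eta=0$, the function $\Phi$ satisfies the hypotheses of Lemma \ref{cross}(c). By (\ref{eta}), $\eta^++\kappa\eta^-=\OO(\Lambda^2)$, and hence $\alpha-fH=\OO(\Lambda^2)$. Apply Lemma \ref{first} with $\Psi=\alpha-fH$ and with $g=f$, and add:
$$E\alpha_1=\int_I\frac{[\alpha]}t\,\dd t+E\sum_{i\geq2}f_i(H'_{i-1}-H_i)+o(\EE).$$

The function $\Phi(t,\cdot)$ is convex, and its derivative at $H$ is $-f$. Therefore
$$f_i(H'_{i-1}-H_i)\geq\Phi(\sigma_i,H_i)-\Phi(\sigma_i,H'_{i-1})=\Phi_i-\Phi'_{i-1}+\OO(D^2)(\sigma_i-\tau_{i-1}),$$
where $D$ and $z$ in the error are taken at $\tau_{i-1}$. By Lemmas \ref{exc}(a) and \ref{cross}(a), these errors have total mean $O(\EE/s^2)$. Next,
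$$\sum_{i\geq2}(\Phi_i-\Phi'_{i-1})=\sum_{i\geq1}(\Phi_i-\Phi_i')-\Phi_1+\Phi_r',$$
and Lemmas \ref{cross}(c) and \ref{first} give the mean of each term on the right. We conclude that
\begin{equation}\label{lower}
E\alpha_1\geq\int_I\Big\{\frac{[\alpha]}t+\frac12\Big(\frac1{\tb}-\frac1t\Big)[\Phi]\Big\}\dd t+o(\EE).
\end{equation}

To evaluate this, replace $\eta^\pm$ by their linear parts from (\ref{eta}). This changes $E_t\alpha$ and $E_t\Phi$ by $o(\Lambda^2)$. After the replacement, $E_t\Phi=O(D^2)$ and
$$E_t\alpha=e^\chi-1,\qquad\chi=\frac{D\zeta}{\tb^{\,2}}+\frac{D^2t}{4\tb^{\,3}}+\frac{D\omega}{12\tb^{\,3}}=\frac{D^2}{4t\tb}+\frac{(3-4t)D\omega}{24t\tb^{\,3}}.$$
By Lemma \ref{llt}, the integrand in (\ref{lower}) is $(\Theta+o(\Lambda^2))w$, where
$$\Theta(t,D,\omega)=\frac{e^{-\Xi}}{4\sqrt{t\tb}}\Big\{\frac{e^\chi-1}t+\frac12\Big(\frac1{\tb}-\frac1t\Big)E_t\Phi\Big\}.$$
The term $cS^-$ in (\ref{forward}) absorbs $o(S^++S^-)$. Thus
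\begin{equation}\label{almost}
P(I)\leq p-\int_I\Theta w\,\dd t+o\Big(\int_I(D^2+\omega^2)w\,\dd t\Big).
\end{equation}

The function $\Theta$ is smooth, does not depend on $n$, and is $O(|D|\Lambda)$. We compute it in two cases. At $t=\half$ we have $\Xi=\chi+\omega^2/6$, so
\begin{equation}\label{centre}
\Theta(\half,D,\omega)=e^{-\omega^2/6}-\exp\big(-\omega^2/18-(D+\omega/3)^2\big).
\end{equation}
At $\omega=0$, the variable $-Dz/t^2$ has variance $2\chi/\kappa$ and mean $\chi-\chi/\kappa$ under $E_t$. Hence $E_tH=e^\chi$ and $E_tH^{1-\kappa}=1$. For $\kappa\neq1$ we have $\Phi=H-1-(H^{1-\kappa}-1)/(1-\kappa)$, so $E_t\Phi=e^\chi-1$. It follows that
\begin{equation}\label{zero}
\Theta(t,D,0)=\frac{e^{-\Xi}\big(e^{D^2/(4t\tb)}-1\big)}{8(t\tb)^{3/2}}\geq cD^2\qquad(|D|\leq K).
\end{equation}

Fix $\gamma'\in(\gamma,1/18)$, and $c_0>0$ such that $\omega^2/18+(D+\omega/3)^2\geq\gamma'\omega^2+c_0D^2$ for all $D,\omega$. Define
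$$2j(D)=\min\Big\{e^{-\omega_0^2}(1-e^{-c_0D^2}),\ \half\min_{t\in I}\Theta(t,D,0)\Big\}.$$
This function does not depend on $K$, and $j(D)\geq cD^2$ for $|D|\leq K$. For $|t-\half|\leq s^{-1/2}$, (\ref{centre}) and $\partial_t\Theta=O(\Lambda^2)$ give
$$\Theta\geq e^{-\omega^2/6}-e^{-\gamma'\omega^2}+2j(D)-o(\Lambda^2).$$
For other $t$, (\ref{zero}) and $|\Theta(t,D,\omega)-\Theta(t,D,0)|\leq C|D|\omega$ give $\Theta\geq2j(D)-C\omega^2$. These $t$ have $w$-mass $o(e^{-s^2})$. Substituting in (\ref{almost}) and using (\ref{p}), we get
$$P(I)\leq e^{-s^2}\big(e^{-\gamma'\omega^2}+o(\omega^2)\big)-(2-o(1))\int_Ij(D)w\,\dd t.$$
Since $\gamma<\gamma'$ and $\omega\leq\omega_0$, the proposition follows.\qed

\section{Treatment of general $m$ and $n$}\label{unequal}
Throughout this section $\lambda=4N_ed$.

\subsection{An absolute constant}
The Kearns--Saul inequality \cite{KS,BK} states that $\LL_u(\theta)\leq(1-2u)\theta^2/(4\ln(\bar u/u))$. Since $\operatorname{artanh}x\geq x+x^3/3$ for $0\leq x<1$, it implies
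\begin{equation}\label{ksaul}
\LL_u(\theta)\leq\theta^2\big(1-(u-\half)^2\big)/8.
\end{equation}
Therefore
$$\ln Ee^{\lambda(Z_t-d)}\leq-2M^2-2M^2\big[a(u-\half)^2+\bar a(v-\half)^2\big].$$
The bracket is at least $(t-\half)^2$, and at least $1/32$ if $u\notin[\frac14,\frac34]$. For $M\geq1$, Lemma \ref{block} with $L=1$ gives $P(J)\leq(C/M)\exp(-2M^2-M^2(t-\half)^2)$ for every block. The sum over blocks is at most $Ce^{-2M^2}$. The case $M<1$ is trivial, so Theorem \ref{main}(a) is proved.

\subsection{The limit of the best constant}
From the null case and (\ref{beta}), $\liminf C_{m,n}\geq\sup_M\beta(M)e^{2M^2}=2$. For the upper bound, Lemma \ref{gauss} handles bounded $M$. So it suffices to show $\limsup e^{2M^2}P[0,1]\leq1$ along any sequence of curves and parameters with $m,M\to\infty$. We pass to subsequences freely.

Suppose $d$ stays away from $0$. Then $\lambda/m$ stays in a compact subset of $(0,\infty)$. On such a set $\LL_u(\theta)\leq\theta^2/8-c$, by (\ref{ksaul}), the strict inequality $\ln\cosh(\theta/2)<\theta^2/8$, and compactness. Each of the $O(m)$ blocks then contributes at most $Ce^{-2M^2-cm}$, and the limit is $0$.

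Suppose now that $d\to0$. Fix $L$ and $K$, and use blocks of length $L/M^2$. In (\ref{mgf}), $Q_t\geq(t-t_*)^2$ for some $t_*=\half+O(d)$. By Lemma \ref{block}, the blocks with $M^2Q_t>K$ contribute at most $C(L)e^{-cK}e^{-2M^2}$. There are $O(M)$ other blocks. Each contributes $O(e^{-2M^2}/M)$, and on them $u\to\half$.

If $\bar aM^2\to\infty$, then also $v\to\half$ on these blocks. If instead $\bar aM^2$ is bounded, discard the at most $\sqrt M$ blocks with $\Delta v>M^{-1/2}$. On the rest, $\lambda^2\Delta v/n=16\bar aM^2\Delta v\to0$, so the second sample does not contribute to $\lambda W$ in the limit. In either case $N_e\sigma^2\to1/4$ in probability in (\ref{BE}), that is, $\lambda\sigma/M\to2$.

Under the tilted law, an increment of $\lambda Z$ within such a block has mean $-\lambda^2(u\Delta u/m+v\Delta v/n)+o(1)$ and variance $16M^2\Delta t+o(1)$. Its jumps tend to $0$. By the martingale central limit theorem, in the time scale $16M^2\Delta t$ it converges to Brownian motion with drift $-\half$. Let $\mathcal H(S)$ be the expected exponential of the maximum of this limit process on $[0,S]$. As $\tilde Ee^{2\lambda W}$ is bounded, (\ref{BE}) gives
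$$\tilde E(e^{\lambda W}\Pi)\leq(1+o(1))\frac{\mathcal H(16L)}{2M\sqrt{2\pi}}.$$
This holds along every sequence of retained blocks, hence uniformly over them.

The sum of $\exp(-(8-o(1))M^2(t-t_*)^2)$ over all blocks is asymptotic to $(M/L)\sqrt{\pi/8}$. Using (\ref{tilt}) and (\ref{mgf}), and letting $K\to\infty$, we obtain
$$\limsup e^{2M^2}P[0,1]\leq\mathcal H(16L)/(8L).$$
Finally, $\mathcal H(S)\sim S/2$ as $S\to\infty$; this is the statement that Pickands' constant for Brownian motion is $1$ \cite{Pickands}. Letting $L\to\infty$ proves Theorem \ref{main}(b).

\appendix
\section{Details for Lemma \ref{exc}}\label{app}
We first prove (a) without the factor $V^+$, for a start at any typical state with $-4\leq R<0$, or just after a continuous exit. The starting time is at least $s^{-2}$ before the end of $I$. Here $z$ denotes the initial value.

\emph{First stage.} Let $X=-R$ and $y=c_1\sqrt n/(s+|z|)$, with $c_1$ small. Then $y\to\infty$ and $y=o(k)$. Stop as soon as an entrance occurs, or $X\geq y$, or $z$ has changed by at least $1$, or time $s^{-2}$ has elapsed. Let $\nu$ be the elapsed time.

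Before $\nu$, the total jump rate lies between $n$ and $3n$. The drift of $X$, including the mean effect of jumps, is $O(\sqrt n(s+|z|))$. So for small $c_1$, the process $X-X^2/(4y)$ has drift at most $-s\sqrt n$. It starts at a value at most $4$. It ends at a value at least $-2$, and at least $y/2$ if $X_\nu\geq y$. Hence
$$s\sqrt n\,E\nu+(y/2)\Pr(X_\nu\geq y)\leq6.$$
Thus $E\nu\leq6d/s^2$, $\Pr(\nu=s^{-2})\leq6d$, and $\Pr(X_\nu\geq y)=\OO(d)$.

Before $\nu$, the process $z$ has drift $O(s+|z|)$ and variance rate $O(1)$. As $\nu\leq s^{-2}$, its change $\Delta_0z$ up to $\nu$ satisfies
\begin{equation}\label{st1}
E\Delta_0z=\OO(d/s),\qquad E(\Delta_0z)^2=\OO(d/s^2),\qquad|\Delta_0z|\leq2.
\end{equation}
It follows that the event $\mathcal N$ that no entrance has occurred by $\nu$ has probability $\OO(d)$. In particular $\Pr(\RR^c)=\OO(d)$.

\emph{Second stage.} On $\mathcal N$, condition on the state at $\nu$, and mark its coordinates with the subscript $1$. After a further time $x$, still in $I$, we have
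$$A-nu=(1-p_1)(A_1-nu_1)+\xi_1,\qquad B-nv=(1-p_2)(B_1-nv_1)+\xi_2.$$
Here $p_1=(u-u_1)/\bar u_1$ and $p_2=(v-v_1)/\bar v_1$, and $\xi_1,\xi_2$ are centered counts of the remaining uniform points. We have $2x\leq p_1+p_2\leq Cx$. Since $|\delta|\leq K/s$, also $|p_1-p_2|\leq C\min(x,1/s)$.

Let $\xi^*(x)$ be the supremum of $(|\xi_1|+|\xi_2|)/\sqrt n$ up to time $x$. By (\ref{doob}), $Ee^{\theta\xi^*(x)}\leq Ce^{C\theta^2x}$ for $0\leq\theta\leq\sqrt n$. The change in $z$ over time $x$ is at most
\begin{equation}\label{zch}
C\big(\min(sx,1)+|z_1|x+\xi^*(x)\big)
\end{equation}
in absolute value, and the change in $R$ is
$$-(k+R_1)(p_1+p_2)/2-\sqrt n\,z_1(p_1-p_2)+\xi_1-\xi_2.$$

Let $T_1$ and $\Delta_1z$ be the remaining time and the remaining change in $z$ until the entrance. We claim that
\begin{equation}\label{st2}
E\big[(1+s^2T_1+s^2(\Delta_1z)^2)e^{C_0|\Delta_1z|};\RR\big]=\OO(1).
\end{equation}
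By (\ref{zch}), every fixed exponential moment of $|\Delta_1z|$ on $\RR$ is $\OO(1)$. If $|z|>cs$ this proves (\ref{st2}), because then $s^2=\OO(1)$. If $|z|\leq cs$ with $c$ small, the change in $R$ is at most $\sqrt n(\xi^*(x)-sx/2)$. So $x\leq T_1\leq2x$ forces $\xi^*(2x)\geq sx/2$, which has probability at most $Ce^{-cs^2x}$. For $x=2^is^{-2}$, $i\geq0$, the $L^8$ norm of $s$ times (\ref{zch}) is $O(2^i)$. H\"older's inequality and summation over $i$ prove (\ref{st2}).

Now (\ref{st1}), (\ref{st2}), $E\nu\leq6d/s^2$ and $\Pr(\mathcal N)=\OO(d)$ give the last estimate in (a). Also
$$E[\Delta z;\RR]=E\Delta_0z-E[\Delta_0z;\RR^c]+E[\Delta_1z;\mathcal N\cap\RR]=\OO(d/s),$$
where Cauchy--Schwarz is used for the middle term.

\emph{The factor $V^+$.} Suppose $V^+<1$ at an exit. If no jump occurs in the next $V^+/n$ units of time, then $T=V^+/n\leq V^+d/s^2$ and $|\Delta z|=V^+/\sqrt n=V^+d/s$. A jump does occur with probability at most $CV^+$. By then at most $1/n$ has elapsed, and $z$ has moved by at most $2/\sqrt n$. After the jump, either the entrance has occurred or $-4\leq R<0$, and the bounds above apply. This proves (a).

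Part (b) follows from (a), since $|\Delta D|\leq2sT$ and so
$$\Delta\Psi=\partial_z\Psi\,\Delta z+\OO\big((sT+(\Delta z)^2)e^{C|\Delta z|}\big).$$

\emph{Part $(c)$.} First start from a state with $-4\leq R\leq-1$ and $|z|\leq2$. There $h^+\leq(1-cd)H^+$ by (\ref{hH}), while $h^+\geq H^+$ just after an entrance. The chance of reaching an atypical state is $O(\exp(-cn^{4/5}))$ by (\ref{doob}). Optional stopping, and the argument for (b) with $\Psi=H^+-1$, give
$$H^+\Pr(\RR)\leq(1-cd)H^++O(d/s).$$
Hence $\Pr(\RR^c)\geq cd$.

It remains to show that from an exit with $|z|\leq1$ we reach such a state, before any entrance, with probability at least $cV^+$. Consider the next $V^+/n$ units of time. If $n\int\dot v\geq V^+/2$ over this interval, then with probability at least $cV^+$ there is a jump in it and the first jump is one of $B$. This takes $R$ into $[-4,-1]$. Otherwise $n\delta$ increases by more than $V^+$ over the interval. Without jumps $R$ then decreases by more than $V^+$, which by the definition of $V^+$ forces $V^+=1$. In that case, with probability at least $c$ no jump occurs and $R$ ends in $[-4,-1]$. This proves (c).

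The statements in reversed time follow by reflection.\qed

\begin{thebibliography}{99}
\bibitem{And} T.\ W.\ Anderson (1955). ``The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities.'' \emph{Proc.\ Amer.\ Math.\ Soc.} \textbf{6}, 170--176.
\bibitem{BK} D.\ Berend, A.\ Kontorovich (2013). ``On the concentration of the missing mass.'' \emph{Electron.\ Commun.\ Probab.} \textbf{18}, no.\ 3.
\bibitem{Durbin} J.\ Durbin (1985). ``The first-passage density of a continuous Gaussian process to a general boundary.'' \emph{J.\ Appl.\ Probab.} \textbf{22}, 99--122.
\bibitem{DKW} A.\ Dvoretzky, J.\ Kiefer, J.\ Wolfowitz (1956). ``Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator.'' \emph{Ann.\ Math.\ Statist.} \textbf{27}, 642--669.
\bibitem{FHT} A.\ A.\ Fedotov, P.\ Harremo\"es, F.\ Tops\o e (2003). ``Refinements of Pinsker's inequality.'' \emph{IEEE Trans.\ Inform.\ Theory} \textbf{49}, 1491--1498.
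\bibitem{GL} A.\ Gaudilli\`ere, C.\ Landim (2014). ``A Dirichlet principle for non reversible Markov chains and some recurrence theorems.'' \emph{Probab.\ Theory Related Fields} \textbf{158}, 55--89.
\bibitem{GK} B.\ V.\ Gnedenko, V.\ S.\ Korolyuk (1951). ``On the maximum discrepancy between two empirical distributions.'' \emph{Dokl.\ Akad.\ Nauk SSSR} \textbf{80}, 525--528.
\bibitem{GW} E.\ Greene, J.\ A.\ Wellner (2016). ``Finite sampling inequalities: an application to two-sample Kolmogorov--Smirnov statistics.'' \emph{Stochastic Process.\ Appl.} \textbf{126}, 3701--3715.
\bibitem{Hoeff} W.\ Hoeffding (1963). ``Probability inequalities for sums of bounded random variables.'' \emph{J.\ Amer.\ Statist.\ Assoc.} \textbf{58}, 13--30.
\bibitem{KS} M.\ Kearns, L.\ Saul (1998). ``Large deviation methods for approximate probabilistic inference.'' \emph{Proc.\ 14th Conf.\ on Uncertainty in Artificial Intelligence}, 311--319.
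\bibitem{KMT} J.\ Koml\'os, P.\ Major, G.\ Tusn\'ady (1975). ``An approximation of partial sums of independent RV's, and the sample DF.\ I.'' \emph{Z.\ Wahrsch.\ verw.\ Gebiete} \textbf{32}, 111--131.
\bibitem{Massart} P.\ Massart (1990). ``The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality.'' \emph{Ann.\ Probab.} \textbf{18}, 1269--1283.
\bibitem{Pickands} J.\ Pickands III (1969). ``Upcrossing probabilities for stationary Gaussian processes.'' \emph{Trans.\ Amer.\ Math.\ Soc.} \textbf{145}, 51--73.
\bibitem{Reeve} H.\ W.\ J.\ Reeve (2024). ``A short proof of the Dvoretzky--Kiefer--Wolfowitz--Massart inequality.'' arXiv:2403.16651.
\bibitem{Tal} M.\ Talagrand (1995). ``The missing factor in Hoeffding's inequalities.'' \emph{Ann.\ Inst.\ H.\ Poincar\'e Probab.\ Statist.} \textbf{31}, 689--702.
\bibitem{UP} N.\ G.\ Underwood, F.\ Paillusson (2024). ``One and two sample Dvoretzky--Kiefer--Wolfowitz--Massart type inequalities for differing underlying distributions.'' arXiv:2409.18087.
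\bibitem{WD} F.\ Wei, R.\ M.\ Dudley (2012). ``Two-sample Dvoretzky--Kiefer--Wolfowitz inequalities.'' \emph{Statist.\ Probab.\ Lett.} \textbf{82}, 636--644. Long version: arXiv:1107.5356.
\end{thebibliography}
\end{document}
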